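# The Positive Definiteness Threshold of the Simultaneous Perturbation Hessian Estimate for Quadratic Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—The adaptive simultaneous perturbation method estimates a $p\times p$ Hessian by averaging symmetrized matrices of rank at most two, and it repairs the average while that is indefinite. This paper determines how long the repair is needed. The loss is quadratic, the perturbations are bounded away from zero and infinity, the noise in the Hessian estimates is absent or Gaussian at a constant level, and an effective rank tends to infinity. In the gradient-free case, no single column of the Hessian may dominate. The estimate then becomes permanently positive definite at iteration $(1+o_P(1))N$, where $N$ is given explicitly and the condition number $\kappa$ need not be bounded. For the gradient-free method, $N\ge2p(p-1)$. For the noise-free gradient-based method with Bernoulli perturbations, $p\sqrt\kappa/4\le N\le p(\kappa+1)/2$, and the upper bound is attained. This dependence on $\kappa$ is caused by the symmetrization. Without it, and when the noise cancels in gradient differences, the error of the iterate is bounded by the efficient value plus transients on the time scale $p$, for every Hessian. Bernoulli perturbations minimize $N$ in both settings.**

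***Index Terms*—Adaptive estimation, Hessian estimation, random matrices, sharp threshold, simultaneous perturbation stochastic approximation (SPSA).**

## I. Introduction

A Newton step needs a positive definite curvature matrix. The adaptive simultaneous perturbation (ASP) method of Spall [13] builds its curvature matrix $\overline H_n$ from four loss measurements per iteration (2SPSA) or three gradient measurements per iteration (2SG), in any dimension $p$. The individual contributions are typically indefinite, so ASP passes their average through a mapping that restores definiteness. Because $\overline H_n$ is strongly consistent, this mapping can eventually be switched off [13, Sec. II-D]. We ask when.

The answer measures a cost that the asymptotic distribution of the iterate does not show. Before that time, the mapping may be changing the sign of the estimated curvature. We find the time to leading order for quadratic losses of large effective rank, under the conditions of Section III. For noise-free measurements and Bernoulli perturbations, with Hessian $H$ having eigenvalues $h_1\le\dots\le h_p$, the results give

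$$
N_{\rm 2SPSA}\sim\frac{\operatorname{tr}H^2}{2}\min_{0<u<h_1}\sum_{i=1}^p\frac1{u(h_i-u)},
\qquad
N_{\rm 2SG}\asymp\sum_{i=1}^p\Big(\frac{h_i}{h_1}+\frac{h_p}{h_i}\Big).
$$

The exact expression for $N_{\rm 2SG}$ is (2.5) below. Its growth with the condition number is unexpected, since poor conditioning is a main reason for using a second-order method. We trace the growth to the symmetrization of each estimate, a step that [13, footnote 5] adopts for convenience.

Earlier work on ASP has concentrated on designing the repair. Zhu and Spall [20] modify the eigenvalues. Zhu, Wang, and Spall [19] lower the arithmetic cost by factorization, writing each update as a difference of rank-one matrices, as we also do. Gacon *et al.* [8] use the same type of estimate and repair for the quantum Fisher information. Spall [14] reduces the estimation error by feedback, which gives a different recursion from the one studied here. To our knowledge, the threshold has not been identified in this literature.

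The closest mathematical results concern random matrices. The 2SG estimate is a symmetrized sample cross-covariance matrix. Bhattacharjee, Bose, and Dey [3] obtain bulk limits for cross-covariance matrices, which do not decide definiteness. The dimension-free norm bounds of Chen and Sanz-Alonso [7] yield a sufficient sample size up to an unspecified constant. The comparison theorems of [1], [5], with Lehner's formula [10], locate spectral edges through a variational problem over matrices, with errors that involve powers of the logarithm of the dimension; see [9] for an application to signed covariance models. Our threshold is exact to leading order and is expressed through two scalars. It allows the effective rank to diverge arbitrarily slowly, and positivity is obtained at all later iterations simultaneously.

Section II defines the threshold, and Section III states the main theorems. Section IV draws the consequences for efficiency, and Section V evaluates the threshold for the test problem of [13]. Section VI concludes. Proofs are in Appendixes A and B.

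## II. The Hessian Recursion and Its Threshold

### A. Basic Form of the Algorithm

Write $\operatorname{sym}U=(U+U^T)/2$, and let $\Delta^{-1}$ be the vector of reciprocals of the components of $\Delta$. With iterations numbered from 1, ASP is

$$
\hat\theta_{k+1}=\hat\theta_k-a_k\overline{\overline H}_k^{-1}G_k(\hat\theta_k),\qquad \overline{\overline H}_k=f_k(\overline H_k),\tag{2.1a}
$$

$$
\overline H_n=\frac1n\sum_{k=1}^n\hat H_k,\qquad \hat H_k=\operatorname{sym}\Big(\frac{\delta G_k}{2c_k}\Delta_k^{-T}\Big).\tag{2.1b}
$$

Here $G_k$ is a gradient measurement or approximation, $\delta G_k$ is the difference of two such quantities at $\hat\theta_k\pm c_k\Delta_k$, and $f_k$ is the repair mapping. In 2SPSA, the approximations in $\delta G_k$ use a second perturbation $\tilde c_k\tilde\Delta_k$ [13, (2.3)].

### B. Specific Forms

For a quadratic loss, $\hat\theta_k$ cancels from (2.1b). With $\varepsilon_k$ denoting the noise in the divided difference,

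$$
\text{2SPSA:}\quad \hat H_k=w_k\operatorname{sym}(\tilde\Delta_k^{-1}\Delta_k^{-T}),\qquad w_k=\tilde\Delta_k^TH\Delta_k+\varepsilon_k,\tag{2.2a}
$$

$$
\text{2SG:}\quad \hat H_k=\operatorname{sym}\big((H\Delta_k+\varepsilon_k)\Delta_k^{-T}\big).\tag{2.2b}
$$

Let $\varepsilon_k$ have variance $s^2$ in (2.2a) and covariance $\Omega$ in (2.2b). Normalize $E\Delta_{ki}^2=1$, and put $\rho^2=E\Delta_{ki}^{-2}$, $\omega^2=\operatorname{tr}H^2+s^2$, and $\kappa=h_p/h_1$. Define

$$
\begin{aligned}
\text{2SPSA:}&\quad A=B=\rho^2\omega H^{-1},\\
\text{2SG:}&\quad A=\rho^2H^{-1},\qquad B=H+H^{-1/2}\Omega H^{-1/2}.
\end{aligned}\tag{2.3}
$$

For $t>0$, let $\chi_t=(tA+t^{-1}B)/2$. In both settings $\chi_t\succeq I$. Let $\|\cdot\|$ denote the Euclidean or spectral norm. Call $(b,t)$ *balanced* if $b>\|\chi_t\|$ and $R=(bI-\chi_t)^{-1}$ satisfies

$$
t\operatorname{tr}(AR)=t^{-1}\operatorname{tr}(BR).\tag{2.4}
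$$

The threshold is

$$
N=\inf_{(b,t)\ \rm balanced}F(b,t),\qquad F(b,t)=\frac{b^2-1}{2}\operatorname{tr}(\chi_tR).\tag{2.5}
$$

For noise-free 2SG with Bernoulli $\pm1$ perturbations, the eigenvalues of $\chi_t$ are $\cosh\log(h_i/t)$.

### C. Motivation

In the case just mentioned,

$$
\overline H_n=\tfrac12(HW_n+W_nH),\qquad W_n=\frac1n\sum_{k=1}^n\Delta_k\Delta_k^T.\tag{2.6}
$$

The product $HW_n$ has positive eigenvalues as soon as the perturbations span $\mathbb R^p$. The symmetric part of a product of positive definite matrices, however, can be indefinite [16]. When $H$ is poorly conditioned, avoiding this forces $W_n$ to be close to $I$.

The idea behind (2.5) is to start from a deterministic matrix $n\Sigma_0$ and replace its $n$ summands, one at a time, by per-iteration estimates. For a suitable $\Sigma_0$, the inverse of the running matrix is a supermartingale, which keeps the matrix from becoming singular. Such a $\Sigma_0$ exists once $n$ exceeds $N$. This argument adapts the barrier method of [2], [15], [6] and the use of characteristics in [18]. The converse uses the leave-one-out resolvent method, as in [12].

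## III. The Sharp Threshold

We consider a sequence of problems in which $p$, $H$, the noise level, and the perturbation law may all vary. Limits refer to this sequence.

- C.0: $L(\theta)=\frac12(\theta-\theta^*)^TH(\theta-\theta^*)$ with $H\succ0$.
- C.1: All components of the $\Delta_k$ and $\tilde\Delta_k$ are i.i.d. and symmetric, with unit variance. Their magnitudes and reciprocal magnitudes are bounded by a fixed constant.
- C.2 (2SPSA): The $\varepsilon_k$ are i.i.d. centered Gaussian with variance $s^2\ge0$, independent of the perturbations.
- C.2′ (2SG): The same holds with covariance $\Omega\succeq0$.
- C.3: $r=(r_A+r_B)/2\to\infty$, where $r_A=\operatorname{tr}A/\|A\|$ and $r_B=\operatorname{tr}B/\|B\|$.
- C.4 (2SPSA): $\nu=\max_i(H^2)_{ii}/\omega^2\to0$.

*Comments on the Conditions:* C.2 and C.2′ allow arbitrary $c_k,\tilde c_k$ when the noise is absent or cancels through common random numbers. They also cover i.i.d. Gaussian measurement noise with constant $c_k,\tilde c_k$. C.3 holds whenever $\sum_ih_1/h_i\to\infty$, and it implies $p\to\infty$. C.4 prevents one perturbation component from controlling the size of $w_k$. Nothing is assumed about $a_k$, $f_k$, or $\hat\theta_k$.

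We say that *$N$ is a sharp threshold* if, for each fixed $x$,

$$
P(\overline H_n\succ0\ \text{ for all }n\ge xN)\to1\qquad\text{when }x>1,\tag{3.1a}
$$

$$
P(\overline H_{\lfloor xN\rfloor}\succ0)\to0\qquad\text{when }0<x<1.\tag{3.1b}
$$

In that case the last iteration at which $\overline H_n$ is not positive definite, divided by $N$, tends to 1 in probability.

*Theorem 1a—2SPSA:* Under C.0–C.4, $N$ is a sharp threshold. Moreover, $(1-1/p)N_0\le N\le N_0$, where

$$
N_0=\frac{\rho^4\omega^2}{2}\min_{0<u<h_1}\sum_{i=1}^p\frac1{u(h_i-u)}.\tag{3.2}
$$

*Theorem 1b—2SG:* Under C.0, C.1, C.2′, and C.3, $N$ is a sharp threshold.

## IV. Efficiency Analysis

### A. Size of the Threshold

*Theorem 2:* Let $V=\|A\|\operatorname{tr}B+\|B\|\operatorname{tr}A$. The number $N$ in (2.5) has the following properties.

1. In both settings, $\max\{p,V/8\}\le N\le3V$. If $r_B/r_A\to0$, then $N\sim\|B\|\operatorname{tr}A/4$.
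2. For 2SPSA, $N\ge2(1-1/p)\omega^2\operatorname{tr}H^{-2}\ge2p(p-1)$. For $H=I$, $s=0$, and Bernoulli perturbations, $N\sim2p^2$.
3. For 2SG with $\Omega=0$ and Bernoulli perturbations, $V=\sum_i(h_i/h_1+h_p/h_i)$ and
$$p\sqrt\kappa/4\le N\le p(\kappa+1)/2.$$
The upper bound is attained when half of the eigenvalues equal $h_1$ and half equal $h_p$.
4. For fixed $H$ and noise level, $N$ is at least $\rho^4$ (2SPSA) or $\rho^2$ (2SG) times its value for Bernoulli perturbations.

By part 2, the threshold of Theorem 1a corresponds to at least $(8-o(1))p^2$ loss measurements. This is asymptotically sixteen times the $(p+1)(p+2)/2$ noise-free values that determine a quadratic exactly.

Jensen's inequality gives $\rho>1$ for every law in C.1 other than the Bernoulli law, which is therefore the unique minimizer of $N$. Bernoulli optimality was proved for first-order SPSA in [11] and left open for ASP in [13, Sec. II-D]. Part 4 settles it for the present criterion.

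### B. Effect of Symmetrization on the Iterate

Consider 2SG under C.0, with Bernoulli perturbations and $a_k=1/k$. Suppose that the three gradient measurements at iteration $k$ share one additive noise vector $e_k$, so that $\Omega=0$. The $e_k$ are i.i.d., centered, square integrable, and independent of the perturbations. Put $v^2=E\|H^{-1}e_k\|^2$, so that $v/\sqrt n$ is the efficient asymptotic root-mean-square error [13, Sec. IV-B].

Hold $\hat\theta_k$ at a deterministic value until $k_0=C_1p$, where $C_1$ is a sufficiently large absolute integer. Let $d_0=\|\hat\theta_{k_0}-\theta^*\|$, and let $\mathrm{rms}_n$ be the root-mean-square error of $\hat\theta_{n+1}$ conditional on the perturbations.

*Theorem 3a—Without Symmetrization:* Omit "sym" from (2.1b) and take $f_k$ to be the identity. With probability tending to one as $p\to\infty$, for every $H\succ0$ and all $n\ge k_0$,

$$
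\mathrm{rms}_n\le\frac{v}{\sqrt n}\Big(1+C\Big(\frac pn\Big)^{1/3}\Big)+C\,\frac pn\,d_0,
$$

where $C$ is an absolute constant.

*Theorem 3b—With Symmetrization:* Use (2.1b) as written. Let $H=\operatorname{diag}(\kappa,1,\dots,1)$, with $\kappa\ge64C_1$ and $\log\kappa=o(p)$. With probability tending to one as $p\to\infty$, the following hold for all $k_0\le n\le\kappa p/64$.

1. Suppose $\overline{\overline H}_k=\overline H_k+\delta_kI$, where $\delta_k\ge-2\lambda_{\min}(\overline H_k)$ depends only on the perturbations. If the first component of $\hat\theta_{k_0}-\theta^*$ is zero, then $\mathrm{rms}_n\ge d_0/2$.
2. If $f_n$ preserves eigenvectors, the ratio of the extreme eigenvalues of $\overline{\overline H}_n^{-1}H$ is at least $\kappa p/(72n)$.

For this Hessian $N\asymp\kappa p$, so in part 1 the iterate stalls for a fixed fraction of the threshold time. Part 2 covers both full-matrix repairs suggested in [13], including $(\overline H_n^2)^{1/2}+\delta_nI$. It does not cover the diagonal repair.

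## V. Evaluation for a Test Problem

The Hessian at the minimum of the test function in [13, (5.1)] is a multiple of $H=[\min(i,j)]$. Consider the corresponding quadratic loss, with no noise and Bernoulli perturbations. The eigenvalues of $H^{-1}$ are $4\sin^2((2j-1)\pi/(4p+2))$ for $1\le j\le p$, and

$$
h_p\sim\frac{4p^2}{\pi^2},\quad \operatorname{tr}H\sim\frac{p^2}2,\quad \operatorname{tr}H^2\sim\frac{p^4}6,\quad \operatorname{tr}H^{-1}=2p-1.
$$

Thus $r_A\sim p/2$ and $\nu=O(1/p)$, so Theorems 1a and 1b apply. For 2SG, $r_B$ is bounded, and Theorem 2 gives

$$N_{\rm 2SG}\sim2p^3/\pi^2.$$

For 2SPSA, $p^{-1}\operatorname{tr}(H-uI)^{-1}\to((1-4u)^{-1/2}-1)/u$ locally uniformly on $(0,1/4)$. Monotonicity of the trace in $u$ keeps the minimizer in (3.2) away from the endpoints. Hence

$$
N_{\rm 2SPSA}\sim\frac{p^5}{12}\min_{0<u<1/4}\frac{(1-4u)^{-1/2}-1}{u^2}\approx2.15\,p^5.
$$

These are asymptotic evaluations, and they prove nothing about the ten-dimensional experiments of [13]. They do suggest that the gains reported there for 2SPSA were obtained while the repair was still active.

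## VI. Concluding Remarks

For quadratic losses under the conditions of Section III, the Hessian estimate of ASP becomes positive definite at a predictable iteration. The wait is at least quadratic in the dimension for 2SPSA. For noise-free 2SG it grows with the condition number because of symmetrization, and in the setting of Theorem 3a this cost can be avoided by omitting that step.

The analysis does not cover nonquadratic losses, the growing noise level caused by $c_k\to0$ with independent measurements, or the feedback recursion of [14]. The advantage of omitting symmetrization is proved only when the noise cancels in $\delta G_k$.

## Appendix A: Proofs of the Threshold Results

Constants $c,C$ may depend on the bound in C.1 and on fixed auxiliary parameters, but not on $p$, $H$, or the noise level. We set $\nu=0$ for 2SG.

### Notation

Let $X_k=H^{-1/2}\hat H_kH^{-1/2}$. These matrices are i.i.d. with mean $I$. Dropping the index, $X=\operatorname{sym}(\xi\eta^T)$, where

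- for 2SG, $\xi=H^{-1/2}\Delta^{-1}$ and $\eta=H^{-1/2}(H\Delta+\varepsilon)$, with covariances $A$ and $B$;
- for 2SPSA, $\xi=\sqrt\omega H^{-1/2}\Delta^{-1}$, $\zeta=\sqrt\omega H^{-1/2}\tilde\Delta^{-1}$, and $\eta=(w/\omega)\zeta$.

The rescaling $(\xi,\eta,A,B)\mapsto(\sqrt t\,\xi,\eta/\sqrt t,tA,B/t)$ preserves $X$, $N$, $V$, and $r$. We may therefore assume $\|A\|=\|B\|=\beta$. Put $\chi=(A+B)/2$ and $\psi=(A-B)/2$. Then

$$I\preceq\chi\preceq\beta I,\qquad \operatorname{tr}\chi=\beta r,\qquad V=2\beta^2r.$$

With $Z=\frac12[\xi+\eta,\ \xi-\eta]$ and $J=\operatorname{diag}(1,-1)$, we have $X=ZJZ^T$. For symmetric $Q$ of size $p$ and $K$ of size 2, define

$$
M(Q)=\frac12\begin{bmatrix}\operatorname{tr}(\chi+I)Q&\operatorname{tr}\psi Q\\ \operatorname{tr}\psi Q&\operatorname{tr}(\chi-I)Q\end{bmatrix},
$$

$$
S(K)=\tfrac12\big[K_{11}(\chi+I)+2K_{12}\psi+K_{22}(\chi-I)\big].
$$

For 2SG, these are $EZ^TQZ$ and $EZKZ^T$. For 2SPSA, the same representation holds with $Z$ replaced by a matrix with independent centered columns of covariances $(\chi\pm I)/2$. Both maps therefore preserve order. Also $S(J)=I$, $\|S(K)\|\le\beta\|K\|$, and $\operatorname{tr}M(Q)=\operatorname{tr}\chi Q$. The norm $\|M(Q)\|$ is at most the trace norm of $\chi^{1/2}Q\chi^{1/2}$.

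Call a $2\times2$ matrix $M\succeq0$ *admissible* if $\det(J+M)<0$, and write $K(M)=(J+M)^{-1}$. If $M$ is admissible and $0\preceq M'\preceq M$, then $M'$ is admissible and

$$K(M)\preceq K(M')\preceq J.\tag{A1}$$

Indeed, every matrix between $J$ and $J+M$ has one eigenvalue of each sign, and differentiation shows that the inverse decreases along increasing segments.

Call $Q\succ0$ admissible if $M(Q)$ is, and set $\Sigma(Q)=S(K(M(Q)))$. By (A1), $\Sigma$ is decreasing and $\Sigma(Q)\preceq I$.

Rescaling by $t$ replaces $M$ by $UMU$ and $S(K)$ by $S(UKU)$, where $U$ is a hyperbolic rotation with $UJU=J$. It leaves $\det(J+M(Q))$ and $\Sigma(Q)$ unchanged. For $t^2=\operatorname{tr}BQ/\operatorname{tr}AQ$, it turns $M(Q)$ into a diagonal matrix $\operatorname{diag}(\mu_1,\mu_2)$. Admissibility then means $\mu_2<1$, and with $k_1=1/(1+\mu_1)$ and $k_2=1/(1-\mu_2)$,

$$
\Sigma(Q)=\tfrac12\big[k_1(\chi_t+I)-k_2(\chi_t-I)\big]=\frac{k_2-k_1}{2}(bI-\chi_t),\qquad b=\frac{k_2+k_1}{k_2-k_1}.\tag{A2}
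$$

Call a real number $n>0$ *feasible* if $Q^{-1}\preceq n\Sigma(Q)$ for some admissible $Q$.

### Deterministic Lemmas

*Lemma 1:*

(a) $N$ is the infimum of the feasible numbers. Each balanced pair has an admissible $Q$ with $Q^{-1}=F(b,t)\Sigma(Q)$ and $1+\mu_1\le(b+1)/(b-1)$.

(b) $N\ge\max\{p,\ \|B\|\operatorname{tr}A/4,\ \|A\|\operatorname{tr}B/4\}$. In particular, $N\ge\beta^2r/4$.

(c) If $\|\chi_{t'}\|\le b_0<b$ for some $t'$, there is a balanced pair $(b,t)$ with

$$F(b,t)\le\frac{(b^2-1)\,b_0\,p}{2(b-b_0)}.\tag{A3}$$

*Proof:* (a) If $n$ is feasible, iteration of $Q\mapsto(n\Sigma(Q))^{-1}$ gives a decreasing sequence bounded below by $I/n$. Its limit is a fixed point. By (A2), a fixed point has the form $Q=2R/(n(k_2-k_1))$, so its pair $(b,t)$ is balanced. Furthermore,

$$
\frac{2\operatorname{tr}\chi_tR}{n(k_2-k_1)}=\mu_1+\mu_2=\frac1{k_1}-\frac1{k_2}=\frac4{(k_2-k_1)(b^2-1)},
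$$

which gives $n=F(b,t)$.

Conversely, given a balanced pair, choose an admissible multiple $Q$ of $R$ with $(1+\mu_1)/(1-\mu_2)=(b+1)/(b-1)$. This is possible because the ratio increases continuously from 1 to infinity over the admissible multiples. By (A2), $Q$ is a fixed point for some $n$, and $n=F(b,t)$ as before.

(b) Since $\chi_tR\succeq I/(b-1)$, we have $F\ge p$. By (2.4), $F=\frac12(b^2-1)\,t\operatorname{tr}AR\ge\frac12bt\operatorname{tr}A$. Now use $b\ge\|B\|/(2t)$. The remaining bound is symmetric.

(c) Maximize $\det(bI-\chi_t)$ over $\{t:\chi_t\prec bI\}$. The maximum is interior, and its first-order condition is (2.4). The arithmetic–geometric mean inequality then gives $\operatorname{tr}\chi_tR\le\operatorname{tr}\chi_{t'}R\le b_0\operatorname{tr}R$. Combine this with $b\operatorname{tr}R-\operatorname{tr}\chi_tR=p$. Q.E.D.

*Lemma 2:*

(a) For fixed $x>1$, there are $c=c(x)>0$, $n_0\in[N,xN]$, and $cI\preceq\Sigma_0\preceq I$ such that $Q_0=(n_0\Sigma_0)^{-1}$ satisfies

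$$\det(J+M(Q_0))\le-c,\qquad\Sigma(Q_0)\succeq\Sigma_0+cI.$$

(b) Suppose $n\ge p$, $Q$ is admissible, and $Q^{-1}\preceq n(\Sigma(Q)+\gamma I)$, with $\gamma>0$ sufficiently small. Then $N\le(1+C\gamma^{1/4})n$, with $C$ absolute.

*Proof:* Comparing the two diagonal entries of $K(aM)$ with those of $(1-\gamma)K(M)+\gamma J$ gives

$$
\Sigma(aQ)\succeq(1-\gamma)\Sigma(Q)+\gamma I\quad\text{if }0<a<1,\ \ 0\le\gamma\le\frac{1-a}{1+\mu_1}.\tag{A4}
$$

(a) For small $\epsilon>0$, there is a balanced pair with $F\le(1+C\epsilon)N$ and $b\ge1+\epsilon^2$. Indeed, if a nearly optimal pair has $b<1+\epsilon^2$, apply (A3) with $b_0=1+\epsilon^2$ and $b=1+\epsilon$, and use $N\ge p$. Let $Q$ be the corresponding fixed point, and set

$$
a=1-\epsilon,\quad\gamma=\frac{\epsilon}{1+\mu_1},\quad n_0=\frac F{a^2},\quad\Sigma_0=(1-\gamma)\Sigma(Q)+\frac\gamma2I.
$$

Lemma 1(a) bounds $\gamma$ below in terms of $\epsilon$. We have $Q_0\preceq aQ$, so (A4) gives $\Sigma(Q_0)\succeq\Sigma_0+\gamma I/2$. Since $Q_0/a$ is admissible, the value of $\mu_2$ for $Q_0$ is less than $a$. The determinant is therefore at most $-\epsilon$. Take $\epsilon$ small enough that $n_0\le xN$.

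(b) If $1+\mu_1\le\gamma^{-1/2}$, then (A4) with $a=1-\sqrt\gamma$ shows that $n/(a(1-\gamma))$ is feasible. Otherwise $k_1<\sqrt\gamma$, and $\Sigma(Q)+\gamma I\succ0$ implies $\chi_t-I\preceq2\sqrt\gamma(\chi_t+I)$. Apply (A3) with $b_0=1+C\sqrt\gamma$ and $b=1+\gamma^{1/4}$, and use $p\le n$. Q.E.D.

### Probabilistic Lemmas

For $Q\succeq0$, put $m=\operatorname{tr}\chi Q$ and $\varphi=\varphi(Q)=\|\chi^{1/2}Q\chi^{1/2}\|_F$.

We use the moment forms of the Khintchine and Hanson–Wright inequalities [17]. For independent, centered, uniformly sub-Gaussian variables, they bound the $L^q$ norm of a linear or centered quadratic form by $C_q$ times the Euclidean norm of its coefficients. For forms mixing $\Delta$ and $\Delta^{-1}$, apply them conditionally on the magnitudes of the components.

These inequalities give $\|w\|_{L^q}\le C_q\omega$. With Hölder's inequality they also give, in both settings,

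$$
\|Z^Ty\|_{L^q}\le C_q(y^T\chi y)^{1/2},\qquad\|\operatorname{tr}Z^TQZ\|_{L^q}\le C_qm.\tag{A5}
$$

For 2SG, $Z^TQZ-M(Q)$ has $L^q$ norm at most $C_q\varphi$. For 2SPSA, that bound holds for $\xi^TQ\xi-m$, $\zeta^TQ\zeta-m$, and $\xi^TQ\zeta$.

*Lemma 3:* Let $Q$ be deterministic and admissible, with $m\le C_0/\beta$ and $\|K(M(Q))\|\le C_0$. Define

$$
\hat M=Z^TQZ,\quad \mathcal E=\{\|\hat M-M(Q)\|\le1/(2C_0)\},\quad T=ZK(\hat M)Z^T1_{\mathcal E}.
$$

On $\mathcal E$, we have $\|K(\hat M)\|\le2C_0$, $Q^{-1}+X\succ0$, and

$$(Q^{-1}+X)^{-1}=Q-QTQ,\qquad(Q^{-1}+X)^{-1}X=QT.\tag{A6}$$

Moreover, $P(\mathcal E^c)\le C\varphi^4$ and $\|ET-\Sigma(Q)\|\le C(\beta\varphi+\nu)$.

*Proof:* Write $M=M(Q)$. On $\mathcal E$, the segment from $J+M$ to $J+\hat M$ consists of matrices with inverses of norm at most $2C_0$. Hence $\hat M$ is admissible. The matrix $I+Q^{1/2}XQ^{1/2}$ has determinant $-\det(J+\hat M)>0$ and at most one eigenvalue below 1, so it is positive definite. Woodbury's identity gives (A6).

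For 2SG, $\|K(\hat M)1_{\mathcal E}-K(M)\|\le2C_0^2\|\hat M-M\|$ everywhere. Both estimates follow from the moment bounds.

For 2SPSA, $\beta=\rho^2\omega/h_1\ge\sqrt p$. Therefore $m\le\sqrt p\,\varphi\le\beta\varphi$ and $m^2\le C_0\varphi$. By (A5), $P(\mathcal E^c)\le Cm^8\le C\varphi^4$. Both on and off $\mathcal E$,

$$\|K(\hat M)1_{\mathcal E}-J+J\hat MJ\|\le C(\|\hat M\|+m)^2.$$

This and the same expansion of $K(M)$ give, in spectral norm,

$$
ET=I-E(XQX)+O(\beta m^2),\qquad\Sigma(Q)=I-\tfrac m2\chi+O(m+\beta m^2).
$$

Next,

$$
4XQX=(w/\omega)^2\big[\xi\xi^T\,\zeta^TQ\zeta+\zeta\zeta^T\,\xi^TQ\xi+2\operatorname{sym}(\xi\zeta^T)\,\xi^TQ\zeta\big].
$$

Replacing the three scalar forms by $m,m,0$ changes the expectation by $O(\beta\varphi)$. From $E(w^2\mid\Delta)=\Delta^TH^2\Delta+s^2$, an entrywise calculation yields

$$
E[w^2\Delta^{-1}\Delta^{-T}]=\rho^2\omega^2I+2H^2-(1+\rho^2)\operatorname{diag}(H^2).
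$$

Thus $E[(w/\omega)^2\xi\xi^T]=\chi+O(1+\beta\nu)$, and likewise for $\zeta$. Consequently $E(XQX)=m\chi/2+O(\beta\varphi+\nu)$, which proves the last estimate. Q.E.D.

*Lemma 4:* Suppose $n\ge c\beta^2r$. Let $\lambda=\lambda_{\min}(\sum_{k\le n}X_k)$, and let $E_n$ integrate over the $n$th sample only. Then $E(\lambda-E_n\lambda)^2=o(n)$ and $\operatorname{Var}\lambda=o(n^2)$.

*Proof:* The Efron–Stein inequality [4] bounds the variance of a function $f$ of independent inputs by the sum of the expected variances in the separate inputs. Each term equals $E(f'-f)_+^2$, where $f'$ has that input resampled. For a standard normal input, the Gaussian Poincaré inequality bounds the term by the mean square derivative. By exchangeability, it suffices to prove $\mathcal V:=nE(\lambda-E_n\lambda)^2=o(n^2)$.

Let $y$ be a unit eigenvector for $\lambda$. Resampling any part of sample $k$ raises $\lambda$ by at most the change in $y^TX_ky$, with $y$ held fixed.

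For 2SG, write the noise as a linear function of standard normal variables, and apply Efron–Stein to the scalar inputs of each sample. Input $j$ enters $Z_k^Ty$ additively, with coefficients of size $\ell_j$ satisfying $\sum_j\ell_j^2\le C\beta$. The resulting change in $y^TX_ky$, or its derivative, is at most $C(\ell_j\|Z_k^Ty\|+\ell_j^2)$. Hence

$$
\mathcal V\le C\beta\,E\Big\|\sum_kZ_kZ_k^T\Big\|+Cn\beta^2\le C(n\beta^2+\sqrt n\,\beta^2r)=o(n^2).
$$

Here the centered sum was bounded by its Frobenius norm, using (A5).

For 2SPSA, resample whole samples. With the Gram matrix $\Gamma=[\operatorname{tr}X_kX_l]$, we have $\sum_k(y^TX_ky)^2\le\|\Gamma\|$, and so $\mathcal V\le Cn\beta^2+2E\|\Gamma\|$. The moment bounds give $E\|X\|_F^q\le C_q(\beta r)^q$ and $E(\operatorname{tr}UX)^2\le C\beta^2\|U\|_F^2$. Thus the second-moment operator of $X$ has norm at most $C\beta^2$ and trace at most $C(\beta r)^2$. Sorting terms by the number of distinct indices,

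$$
E\operatorname{tr}\Gamma^3\le C\big[n(\beta r)^6+n^2\beta^2(\beta r)^4+n^3\beta^4(\beta r)^2\big]\le Cn^3\beta^6r^2.
$$

The last step uses $r\le p\le\beta^2$, which implies $r^2\le Cn$. Hence $E\|\Gamma\|\le Cn\beta^2r^{2/3}=o(n^2)$. Q.E.D.

### Proof of Theorems 1a and 1b

*Part 1: Proof of (3.1a).* Take $n_0,\Sigma_0,Q_0$ from Lemma 2(a). Since $Q_0\preceq CI/n_0$ and $n_0\ge\beta^2r/4$,

$$
\operatorname{tr}\chi Q_0\le C/\beta,\qquad\varphi(Q_0)^2\le C/(\beta^2r),\qquad\|K(M(Q_0))\|\le C.
$$

Put $\alpha=r^{-1/4}$. Call $Q\succ0$ *good* if

$$\varphi(Q)\le\alpha/\beta,\qquad M(Q)\preceq M(Q_0)+(\sqrt\alpha/\beta)I.\tag{A7}$$

For large $r$, $Q_0$ is good.

Let $Q$ be good. Then $\|Q\|\le\alpha$, so $Q'=(Q^{-1}-\Sigma_0)^{-1}$ satisfies $Q\preceq Q'\preceq Q/(1-\alpha)$. It follows that $M(Q')\preceq M_1:=M(Q_0)+(2\sqrt\alpha/\beta)I$. The matrix $M_1$ is admissible, and $K(M_1)=K(M(Q_0))+o(1/\beta)$. By (A1), Lemma 3 applies to $Q'$, and $\Sigma(Q')\succeq\Sigma(Q_0)-o(1)I$. The corresponding $T$ therefore satisfies $ET\succeq\Sigma_0+cI$, with a smaller $c>0$.

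Define $Q^+=Q'-Q'TQ'$. This matrix is always positive definite, and on $\mathcal E$ it equals $(Q^{-1}-\Sigma_0+X)^{-1}$. The increment is

$$D=Q^+-Q=Q'(\Sigma_0-\Sigma_0Q\Sigma_0-T)Q',$$

and so

$$ED\preceq-cQ'^2\preceq-(c/\beta)Q'\chi Q'.\tag{A8}$$

The trace norm of $\chi^{1/2}D\chi^{1/2}$ is at most $C\operatorname{tr}\chi Q'^2+C\operatorname{tr}Z^TQ'\chi Q'Z$. By (A5), its $L^2$ norm is at most $C\varphi(Q)^2$.

Set $Q_{k+1}=Q_k^+$, using $X_{k+1}$, until the first time $\tau$ at which $Q_\tau$ is not good. Write $\Phi_k=\varphi(Q_k)^2$. By (A8), the nonnegative process $\operatorname{tr}\chi Q_k$ has drift at most $-c\Phi_k/\beta$. Together with (A7), this gives

$$E\sum_{k<\tau}\Phi_k\le C,\qquad E\sum_{k<\tau}\Phi_k^2\le C\alpha^2/\beta^2.\tag{A9}$$

There are three possible failures to exclude.

First, by (A8), $M(Q_{k\wedge\tau})-M(Q_0)$ is bounded above by a matrix martingale. By (A9), its total variance is at most $C\alpha^2/\beta^2$. Doob's inequality shows that the second condition in (A7) fails with probability at most $C\alpha$.

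Second, expand the squared Frobenius norm that defines $\Phi_{k+1}$. The linear term has nonpositive conditional mean by (A8). Before time $\tau$, the conditional mean of $\Phi_{k+1}$ is therefore at most $\Phi_k(1+C\Phi_k)$. Hence

$$\Phi_{k\wedge\tau}\prod_{j<k\wedge\tau}(1+C\Phi_j)^{-1}$$

is a nonnegative supermartingale. Its maximal inequality and (A9) give $\sup_{k\le\tau}\Phi_k=O_P(\Phi_0)=O_P(\alpha^4/\beta^2)$. The first condition in (A7) thus fails with probability $o(1)$.

Third, Lemma 3 and (A9) bound the expected number of steps at which $\mathcal E$ fails by $C\alpha^2$.

With probability tending to one, then,

$$Q_k^{-1}=\sum_{j\le k}X_j+(n_0-k)\Sigma_0\succ0\qquad\text{for every }k.$$

For $k\ge n_0$ this implies $\overline H_k\succ0$, which proves (3.1a).

*Part 2: Proof of (3.1b).* Let $n=\lfloor xN\rfloor$, so that $n\ge c\beta^2r$, and use the notation of Lemma 4. Suppose that $P(\lambda>0)$ is bounded away from zero along a subsequence. Then $n\ge p$, because each $X_k$ is bounded above by a positive semidefinite matrix of rank at most one. Lemma 4 gives $E\lambda\ge-o(n)$, and $EX=I$ gives $E\lambda\le n$.

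Fix a small $\gamma>0$, and define

$$
Q=\Big(\sum_{k\le n}X_k+(\gamma n-\lambda)I\Big)^{-1},\qquad Q^\circ=\Big(\sum_{k<n}X_k+(\gamma n+1-E_n\lambda)I\Big)^{-1}.
$$

Testing with a bottom eigenvector of the shorter sum shows that its least eigenvalue is at least $E_n\lambda-1$. Thus $0\prec Q,Q^\circ\preceq I/(\gamma n)$. The matrix $Q^\circ$ is independent of sample $n$, and

$$Q^{-1}=(Q^\circ)^{-1}+X_n+dI,\qquad d=E_n\lambda-\lambda-1,\qquad Ed^2=o(n).$$

Both $Q$ and $Q^\circ$ satisfy $m\le C/\beta$, $\varphi^2\le C/n$, and $\beta\varphi\le C/\sqrt r$. When $|d|\le\gamma n/2$, the matrix $\tilde Q=((Q^\circ)^{-1}+X_n)^{-1}$ satisfies $0\prec\tilde Q\preceq2I/(\gamma n)$.

Let $\mathcal G$ be the event that $Q^\circ$ is admissible with $\|K(M(Q^\circ))\|\le C_0$. We claim that $P(\mathcal G^c)=o(1/n)$ for a suitable constant $C_0$. For 2SPSA this is immediate, because $m\le C/\sqrt p$.

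For 2SG, condition on the first $n-1$ samples, and suppose that $|d|>\gamma n/2$ has conditional probability at most $1/2$. By Markov's inequality, some value of $Z=Z_n$ satisfies

$$|d|\le\gamma n/2,\qquad\|Z\|_F^2\le8\beta r,\qquad\|\hat M-M(Q^\circ)\|\le C\varphi(Q^\circ),$$

where $\hat M=Z^TQ^\circ Z$. For this value, $\tilde Q\succ0$ gives $\det(J+\hat M)<0$, and $K(\hat M)=J-JZ^T\tilde QZJ$ is bounded. Since $\varphi(Q^\circ)\to0$, the event $\mathcal G$ holds. Therefore $P(\mathcal G^c)\le2P(|d|>\gamma n/2)=o(1/n)$, as claimed.

On $\mathcal G$, define $T$ and $\mathcal E$ by Lemma 3 applied to $Q^\circ$. Elsewhere put $T=0$. The event $\mathcal H=\mathcal G\cap\mathcal E\cap\{|d|\le\gamma n/2\}$ has $P(\mathcal H^c)=o(1/n)$. On $\mathcal H$, (A6) gives

$$
Q=Q^\circ-Q^\circ TQ^\circ+D,\qquad QX_n=Q^\circ T+DX_n,\tag{A10}
$$

where now $D=-d\tilde QQ$ and $\|D\|\le C|d|/n^2$.

For a fixed unit vector $y$, (A5) bounds the $L^2$ norms of $X_ny$ and $Ty$ by $C\beta\sqrt r\le C\sqrt n$. It also gives $E|y^TQ^\circ TQ^\circ y|\le C\beta/n^2$. Using (A10) on $\mathcal H$, and the Cauchy–Schwarz inequality for the terms involving $d$ or $\mathcal H^c$, we obtain

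$$
n\|E(QX_n)-E(Q^\circ T)\|\to0,\qquad n\|EQ-EQ^\circ\|\to0.\tag{A11}
$$

Similarly,

$$
E\|M(Q)-M(Q^\circ)\|^2\le\frac C{n^2}+\frac{C(\beta r)^2Ed^2}{n^4}+\frac{C\,P(\mathcal H^c)}{\beta^2}=o\Big(\frac1{\beta^2n}\Big).
$$

Let $\overline Q=EQ$. Since $Q$ is a symmetric function of the samples, Efron–Stein and the last display show that $\beta\|M(Q^\circ)-M(\overline Q)\|\to0$ in $L^2$. Consequently $\overline Q$ is admissible and $K(M(\overline Q))$ is bounded. So is $\Sigma(\overline Q)$, because $K(M)-J=-JMK(M)$. Also $\|\Sigma(Q^\circ)-\Sigma(\overline Q)\|1_{\mathcal G}\to0$ in $L^2$. Lemma 3 and (A11) now give

$$nE(QX_n)=n\overline Q\,\Sigma(\overline Q)+o(1).$$

Take expectations in $I=QQ^{-1}$. By exchangeability and $\operatorname{Var}\lambda=o(n^2)$,

$$I=\overline Q\big[n\Sigma(\overline Q)+(\gamma n-E\lambda)I\big]+o(1).$$

The bracket has norm $O(n)$, so it differs from $\overline Q^{-1}$ by $o(n)$. Eventually, therefore,

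$$\overline Q^{-1}\preceq n\big(\Sigma(\overline Q)+2\gamma I\big).$$

Lemma 2(b) yields $N\le(1+C\gamma^{1/4})xN$ with $C$ absolute. This is false for small $\gamma$, which proves (3.1b).

*Part 3: Proof of the bounds involving (3.2).* When $A=B$, (2.4) forces $t=1$. Substitute $b=\rho^2\omega/u$, with $0<u<h_1$. Then

$$F=(1-b^{-2})\frac{\rho^4\omega^2}2\sum_i\frac1{u(h_i-u)},$$

and $b^2>\beta^2\ge p$. Q.E.D.

## Appendix B: Proofs of the Efficiency Results

### Proof of Theorem 2

*Part 1.* The lower bounds are in Lemma 1(b). For $n=6\beta^2r=3V$, take $Q=2I/n$. Then $m=1/(3\beta)$ and $\|K(M(Q))-J\|\le m/(1-m)\le1/(2\beta)$. Hence $\Sigma(Q)\succeq I/2$, and $n$ is feasible.

Now suppose $r_B/r_A\to0$. Fix $a>1$, and take

$$n=a^3\beta^2r_A/4,\qquad Q=\frac an\Big(I-\frac B{a\beta}\Big)^{-1}.$$

Then $m_A=\operatorname{tr}AQ=(4+o(1))/(a^2\beta)$ and $m_B=\operatorname{tr}BQ=o(1/\beta)$. Thus $\mu_1+\mu_2=\sqrt{m_Am_B}\to0$, and (A2) becomes

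$$
\Sigma(Q)=\frac{k_1+k_2}2I-\frac{k_1k_2}4(m_BA+m_AB)=I-\frac B{a^2\beta}+o(1).
$$

This eventually dominates $Q^{-1}/n=I/a-B/(a^2\beta)$. Let $a\downarrow1$ and use Lemma 1(b).

*Part 2.* In (3.2), use $u(h_i-u)\le h_i^2/4$ and $\operatorname{tr}H^2\operatorname{tr}H^{-2}\ge p^2$. Both are equalities for $H=I$ and $u=1/2$.

*Part 3.* The lower bound follows from $V\ge2p\sqrt\kappa$. For $\kappa>1$, apply (A3) with $t'=\sqrt{h_1h_p}$, $b_0=(\kappa+1)/(2\sqrt\kappa)$, and $b=\sqrt\kappa$. For $\kappa=1$, let $b\downarrow1$.

For two equally frequent eigenvalues, (2.4) forces $t=t'$, because $z\mapsto\sinh z/(b-\cosh z)$ is odd and increasing where $\cosh z<b$. Then (A3) is an equality, and its right side is minimized at $b=\sqrt\kappa$.

*Part 4.* Up to the rescaling in $t$, passing from the Bernoulli law to another law multiplies both $A$ and $B$ by $a=\rho^2$ (2SPSA) or $a=\rho$ (2SG). Balanced pairs correspond under $b\mapsto ab$. The trace in (2.5) is unchanged, and $a^2b^2-1\ge a^2(b^2-1)$. Q.E.D.

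### Proof of Theorem 3a

By [17, Theorem 4.6.1], $\|W_k-I\|\le C\max(\epsilon,\epsilon^2)$ with probability at least $1-2e^{-u^2}$, where $\epsilon=(\sqrt p+u)/\sqrt k$. Take $u=k^{1/6}p^{1/3}$ and sum over $k$. With probability tending to one,

$$\|W_k-I\|\le C(p/k)^{1/3}\le\tfrac12\qquad\text{for all }k\ge k_0.\tag{B1}$$

The unsymmetrized estimate is $HW_k$. Hence $z_k=(k-1)(\hat\theta_k-\theta^*)$ satisfies

$$z_{k+1}=\Big[I+\frac{I-W_k^{-1}}{k-1}\Big]z_k-W_k^{-1}H^{-1}e_k.$$

On (B1), every product of consecutive brackets starting at index $j$ is $I+O((p/j)^{1/3})$. Therefore

$$z_{n+1}=O(1)z_{k_0}-\sum_{j=k_0}^n\big[I+O((p/j)^{1/3})\big]H^{-1}e_j,$$

where the matrix coefficients depend only on the perturbations. The noise terms are conditionally orthogonal, and $\sum_{j\le n}(p/j)^{2/3}\le3n(p/n)^{2/3}$. Taking conditional $L^2$ norms and dividing by $n$ proves the result. Q.E.D.

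### Proof of Theorem 3b

Partition $W_k$ and $\overline H_k$ after the first coordinate:

$$
W_k=\begin{bmatrix}1&y^T\\y&W'\end{bmatrix},\qquad\overline H_k=\begin{bmatrix}\kappa&\frac{\kappa+1}2y^T\\\frac{\kappa+1}2y&W'\end{bmatrix}.
$$

The components of $\sqrt k\,y$ are independent normalized sums of random signs. Bernstein's inequality gives $P(\|y\|^2<p/(2k))\le e^{-cp}$ for large $p$. Since $\log\kappa=o(p)$, we may assume (B1) and $\|y\|^2\ge p/(2k)$ throughout the stated range. In particular, $\|y\|\le1/2$ and $0\prec W'\preceq3I/2$.

*Part 1.* At the vector $(-\|y\|/2,\ y/\|y\|)$, the quadratic form of $\overline H_k$ is at most $3/2-\kappa p/(8k)$. The squared length of this vector is at most $17/16$. For $k\le\kappa p/64$, it follows that $\lambda_{\min}(\overline H_k)\le-\kappa p/(16k)$. Hence

$$0\prec P_k:=a_k\overline{\overline H}_k^{-1}\preceq\frac{16}{\kappa p}I.$$

The conditional mean error $x_k$ obeys $x_{k+1}=x_k-P_kHx_k$. For $p\ge16$,

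$$x_k^THx_k-x_{k+1}^THx_{k+1}\ge(Hx_k)^TP_kHx_k\ge\frac{\kappa p}{16}\|x_{k+1}-x_k\|^2.$$

Since $x_{k_0}^THx_{k_0}=d_0^2$, summation and the Cauchy–Schwarz inequality give $\|x_{n+1}-x_{k_0}\|^2\le16nd_0^2/(\kappa p)\le d_0^2/4$. Therefore $\mathrm{rms}_n\ge\|x_{n+1}\|\ge d_0/2$.

*Part 2.* Let $q=(q_1,q')$ be a unit eigenvector for the largest eigenvalue $\lambda$ of $\overline H_n$. Then $\kappa\le\lambda\le3\kappa/2$ and $(\lambda I-W')q'=(\kappa+1)q_1y/2$. These imply $|q_1|\|y\|/3\le\|q'\|\le|q_1|$. Thus $q_1^2\ge1/2$, and

$$(q^THq)(q^TH^{-1}q)\ge\kappa q_1^2\|q'\|^2\ge\frac{\kappa p}{72n}.$$

By assumption, $q$ is also an eigenvector of $\overline{\overline H}_n$. If $a\overline{\overline H}_n\preceq H\preceq a'\overline{\overline H}_n$ with $a>0$, the left side is therefore at most $a'/a$. Q.E.D.
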